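# Fast convergence of the constrained Levenberg–Marquardt method for complementarity systems without error bounds for active pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a degenerate and nonisolated solution of a complementarity system, existing superlinear convergence results for constrained Levenberg–Marquardt methods rest on error bounds for individual pieces of the system, or on an isolated primal solution. Such bounds can fail even for convex programs satisfying Slater's condition. We show that they are not needed for the Fischer–Burmeister reformulation $T(z)=0$ with nonnegative slack variables. Let the data have locally Lipschitz Jacobians, and let the regularization parameter be $\mu\|T(z)\|^\gamma$, where $\gamma\in(0,1)$, or $\gamma=1$ and $\mu$ is large enough. If the merit function satisfies a local Polyak–Łojasiewicz inequality, then the unmodified method converges locally with Q-order $1+\gamma$. It also reduces the residual by a factor $\tau$ in $O(\log\log(1/\tau))$ iterations, uniformly in the starting point. For analytic data, the inequality is necessary and sufficient for the residual to contract uniformly for every $\gamma\in(0,1)$. It follows from the Index Error Bound Condition of Fischer and Strasdat. For monotone complementarity problems and optimality systems of convex programs, it is equivalent to the ordinary constrained error bound.

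*2020 Mathematics Subject Classification.* 65K05, 49M15, 90C33, 90C30.

*Key words and phrases.* Complementarity system, degenerate solution, nonisolated solution, Levenberg–Marquardt method, Polyak–Łojasiewicz inequality, quadratic convergence.

## 1. Introduction

Consider a constrained equation

$$T(z)=0\quad\text{subject to}\quad z\in\Omega \tag{1.1}$$

with solution set $\mathcal Z$, and let $z^*\in\mathcal Z$. If $T$ is smooth, the Levenberg–Marquardt (LM) method converges locally quadratically under the *Constrained Error Bound Condition*

$$\omega_E\operatorname{dist}[z,\mathcal Z]\le\|T(z)\|\quad\text{for some }\omega_E>0\text{ and all }z\in\Omega\text{ near }z^*, \tag{1.2}$$

even if $z^*$ is not isolated [2, 10, 14, 22]. We are interested in a nonsmooth equation that arises from the complementarity system

$$F(x)=0,\quad a(x)\ge0,\quad b(x)\ge0,\quad a(x)^\top b(x)=0. \tag{1.3}$$

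Throughout, $F:\mathbb R^n\to\mathbb R^m$ and $a,b:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz Jacobians. A solution is *degenerate* if $a_i$ and $b_i$ both vanish there for some $i$. With the Fischer–Burmeister (FB) function $\varphi(c,d):=c+d-\sqrt{c^2+d^2}$, system (1.3) takes the form (1.1) for $z=(x,u,v)$, $\Omega:=\mathbb R^n\times\mathbb R^p_+\times\mathbb R^p_+$, and

$$T(z):=\begin{pmatrix}H(z)\\ \Phi(u,v)\end{pmatrix},\qquad H(z):=\begin{pmatrix}F(x)\\a(x)-u\\b(x)-v\end{pmatrix},\qquad \Phi_i(u,v):=\varphi(u_i,v_i). \tag{1.4}$$

The merit function $\Psi:=\frac12\|T\|^2$ is continuously differentiable [9], which is the main reason for using $\varphi$.

At solutions that are both degenerate and nonisolated, the local theory has required more than (1.2). Take index sets $I\subseteq\{i\mid u_i^*=0\}$ and $J\subseteq\{i\mid v_i^*=0\}$ with $I\cup J=\{1,\dots,p\}$, and consider the system

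$$H(z)=0,\quad u_I=0,\quad v_J=0,\quad z\in\Omega. \tag{1.5}$$

If $\varphi$ is replaced by the min-function, then the constrained LM method and the LP-Newton method converge quadratically when the analogue of (1.2) holds for all systems (1.5) with disjoint $I,J$, the *active pieces* [7, 8, 11]. For the FB function, an R-order of $3/2$ is known for Karush–Kuhn–Tucker (KKT) systems with an isolated primal solution [3]. Fischer and Strasdat [12] removed this restriction and obtained an R-order of $4/3$. They assume the *Index Error Bound Condition*, that is, the analogue of (1.2) for all systems (1.5), including those with overlapping $I,J$. Their analysis admits steps much longer than $\operatorname{dist}[z,\mathcal Z]$.

These error bounds are restrictive, since two inequality constraints that touch tangentially can destroy them (Example 6.3). We show that the method of [12], with a regularization exponent $\gamma\le1$, needs none of them. What governs its behavior is the Polyak–Łojasiewicz (PL) inequality for $\Psi$, the familiar condition for linear convergence of the projected gradient method [15]. The results are as follows.

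- Under the PL inequality, the method converges locally with Q-order $1+\gamma$ and has a doubly logarithmic iteration bound that is uniform in the starting point. For $\gamma=1$, the factor $\mu$ in the regularization parameter must be large enough (Theorem 5.1).
- For analytic data, the PL inequality holds if and only if, for each $\gamma\in(0,1)$, the method contracts the residual uniformly near $z^*$ (Theorem 5.2).
- A simple update of $\mu$ makes all accumulation points of a bounded sequence stationary. Convergence is Q-quadratic if one of them is a solution at which the PL inequality holds (Theorem 5.3).
- The PL inequality follows from the Index Error Bound Condition. It also follows from (1.2) and a sign condition on the Jacobians at $z^*$, which holds for monotone problems and convex programs (Section 6).

The first result comes from the fact that a linearly convergent LM sequence is automatically superlinearly convergent, subject to a lower bound on $\mu$. To prove this, we take reference points from the system linearized at the limit of the sequence, instead of from $\mathcal Z$. They exist at all but boundedly many scales. We then show that the long steps admitted in [12] are transient.

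For $C^2$ functions, the PL inequality is known to yield fast convergence of regularized Newton methods [20], but $\Psi$ is not $C^2$. The semismooth method in [1] converges linearly under this inequality, while its superlinear rates need further assumptions such as local strong convexity. The bundle method in [4] assumes semismoothness uniformly along the solution set, which generally fails for (1.4). For monotone problems, fast convergence under an error bound is known for other methods, which identify degenerate indices [6] or solve regularized linear complementarity subproblems [16]. The PL inequality does not require monotonicity.

Section 2 contains a general result on linear inequalities, and Section 3 describes the method. Linearly convergent sequences are analyzed in Section 4. The convergence theorems follow in Section 5, and Section 6 gives sufficient conditions and examples.

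We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B(z,\delta)$ for closed balls, and $P_\Omega$ for the projection onto $\Omega$. Let $N:=n+2p$, and let $\mathcal C$ be the set of the $2p$ indices for which $z_j$ is a component of $u$ or $v$.

## 2. A general result on linear inequalities

The following theorem is independent of the algorithm. Given an approximate solution of a linear system on $\Omega$, it reduces the residual and all small components by a factor $\theta$. It resembles Hoffman's error bound [13]. However, it involves no condition number, and excludes a bounded number of scales instead.

**Theorem 2.1.** *Let $A\in\mathbb R^{m_0\times N}$ and $\hat z\in\Omega$. There is a set $\mathcal E\subset(0,\infty)$ with at most $M$ elements, where $M$ depends only on $m_0$ and $N$, with the following property. Let $r,\rho>0$, $\theta\in(0,1]$, and $z\in\Omega$ satisfy $e:=\|z-\hat z\|>0$ and $\|A(z-\hat z)\|\le r$. If $\mathcal E$ meets neither of the intervals*

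$$\Big[\frac{\theta r}{2},\frac{4r}{\theta}\Big],\qquad\Big[\frac{\theta r}{2e},\frac{r}{\theta\rho}\Big],$$

*then there is $y\in\Omega$ with $\|y-z\|_\infty\le\rho$, $\|A(y-\hat z)\|_\infty\le\theta r$ and, for $j\in\mathcal C$,*

$$y_j\le\theta r\ \text{ if }z_j\le r/\theta,\qquad y_j\le2z_j\ \text{ otherwise}.$$

*Proof.* Consider the system

$$\|A(y-\hat z)\|_\infty\le\varepsilon_0,\qquad0\le y_j\le\varepsilon_j\ \ (j\in\mathcal C),\qquad\|y-z\|_\infty\le\rho'. \tag{2.1}$$

It can be written as $B(y-\hat z)\le f$, where $B$ depends only on $A$. By Farkas' lemma, it is solvable if and only if $\pi^\top f\ge0$ for a generator $\pi$ of each extreme ray of $\{\pi\ge0\mid B^\top\pi=0\}$. An extreme ray is determined by its support, so the number of these rays is bounded in terms of $m_0$ and $N$. For each generator,

$$\pi^\top f=c_0\varepsilon_0+\sum_{j\in\mathcal C}c_j\varepsilon_j+c\rho'+g^\top(z-\hat z)-\Gamma .$$

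Here $c_0,c_j,c\ge0$, $g\in\mathbb R^N$, and $\Gamma\in\mathbb R$ depend only on $\pi$ and $\hat z$. Moreover, $\|g\|\le c$, because $g$ is the difference of the two multiplier vectors for the last constraint in (2.1), and $c$ is the sum of their entries. For $S\subseteq\mathcal C$, put $W_S:=c_0+\sum_{j\in S}c_j$. Let $\mathcal E$ consist of the positive numbers among $c/W_S$ and $\Gamma/W_S$, taken over all generators and all $S$ with $W_S>0$.

Now let $z,r,\rho,\theta$ be as in the theorem, and fix a generator. Put $S:=\{j\in\mathcal C\mid z_j\le r/\theta\}$, $W:=W_S$, and $X:=\sum_{j\in\mathcal C\setminus S}c_jz_j\ge0$. The point $y=z$ solves (2.1) for $\varepsilon_0=r$, $\varepsilon_j=z_j$, and $\rho'=0$. Hence,

$$Wr/\theta+X+g^\top(z-\hat z)-\Gamma\ge0. \tag{2.2}$$

It suffices to prove

$$W\theta r+2X+c\rho+g^\top(z-\hat z)-\Gamma\ge0. \tag{2.3}$$

If $c\rho\ge Wr/\theta$, this follows from (2.2). Otherwise, $W>0$ and $c/W<r/(\theta\rho)$. Since $\mathcal E$ avoids the second interval, we get $c/W<\theta r/(2e)$, and thus

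$$|g^\top(z-\hat z)|\le W\theta r/2 .$$

This gives (2.3) if $\Gamma\le W\theta r/2$. In the remaining case, $\Gamma>4Wr/\theta$, because $\mathcal E$ avoids the first interval. Then (2.2) yields $X\ge\Gamma-2Wr/\theta\ge\Gamma/2$, and (2.3) holds again. $\square$

## 3. The constrained Levenberg–Marquardt method

### 3.1. Levenberg–Marquardt subproblems

As in [12], let $G(z)$ consist of the Jacobian $H'(z)$ and, for each $i$, a row with entries $\alpha_i,\beta_i$ in the columns of $u_i,v_i$. Here $(\alpha_i,\beta_i)$ is any element of Clarke's subdifferential $\partial\varphi(u_i,v_i)$. Then $\nabla\Psi(z)=G(z)^\top T(z)$. For $j\in\mathcal C$, we write $w_j:=\alpha_i$ if $z_j$ is the component $u_i$, and $w_j:=\beta_i$ if it is $v_i$. Define

$$\ell(y,z):=T(z)+G(z)(y-z),\qquad\psi_\lambda(y,z):=\|\ell(y,z)\|^2+\lambda\|y-z\|^2 .$$

For $z\in\Omega$ and $\lambda>0$, let $z^+=z^+(z,\lambda)$ be the unique minimizer of $\psi_\lambda(\cdot,z)$ over $\Omega$. It satisfies

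$$\ell(z^+,z)^\top G(z)(y-z^+)+\lambda(z^+-z)^\top(y-z^+)\ge0\quad\text{for all }y\in\Omega. \tag{3.1}$$

Comparison with $y=z$ gives

$$\psi_\lambda(z^+,z)\le\|T(z)\|^2,\qquad\|z^+-z\|\le\|T(z)\|/\sqrt\lambda. \tag{3.2}$$

For fixed $\mu,\gamma>0$, the LM method is

$$z^{k+1}:=z^+\big(z^k,\mu\|T(z^k)\|^\gamma\big),\quad k=0,1,2,\dots \tag{3.3}$$

It stops if $T(z^k)=0$. The method of [12] has $\mu=1$.

### 3.2. Polyak–Łojasiewicz Condition

We measure stationarity of $\Psi$ on $\Omega$ by the continuous function

$$\chi(z):=\|z-P_\Omega(z-\nabla\Psi(z))\|.$$

**Assumption 1** (PL Condition at $z^*$). There are $\omega,\delta>0$ such that $\omega\|T(z)\|\le\chi(z)$ for all $z\in\mathcal B(z^*,\delta)\cap\Omega$.

With $h:=P_\Omega(z-\nabla\Psi(z))-z$, we have $(\nabla\Psi(z)+h)^\top(y-z-h)\ge0$ for all $y\in\Omega$. Consequently,

$$-\nabla\Psi(z)^\top(y-z)\le\chi(z)\big(\|\nabla\Psi(z)\|+\|y-z\|\big)\quad\text{for all }y,z\in\Omega. \tag{3.4}$$

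### 3.3. Basic assertions

We use the following facts from [12, Lemma 3.3]. Let $c,d,\tilde c,\tilde d\ge0$ and $(\alpha,\beta)\in\partial\varphi(c,d)$. Then $(1-\alpha)^2+(1-\beta)^2\le1$, $\varphi(c,d)=\alpha c+\beta d$, and $\varphi(\tilde c,\tilde d)\le\alpha\tilde c+\beta\tilde d$. Moreover, $\alpha\le d^2/(2c^2)$ if $c>0$, and symmetrically for $\beta$. The identity $\varphi(c,d)=2cd/(c+d+\sqrt{c^2+d^2})$ for $(c,d)\ne0$ also shows that

$$\tfrac12\min\{c,d\}\le\varphi(c,d)\le\min\{c,d\}. \tag{3.5}$$

**Lemma 3.1.** *Let $z\in\Omega$, $y=(\tilde x,\tilde u,\tilde v)\in\Omega$, and $r:=\|T(z)\|$.*

(a) *The last $p$ components of $\ell(y,z)$ are $\alpha_i\tilde u_i+\beta_i\tilde v_i$.*

(b) *For $j\in\mathcal C$, we have $0\le w_j\le2$ and $w_jz_j^2\le8r^2$.*

(c) *If $H'$ is $L$-Lipschitz on the segment $[z,y]$, then $\|T(y)\|\le\|\ell(y,z)\|+\frac L2\|y-z\|^2$.*

*Proof.* Assertion (a), the bounds $0\le w_j\le 2$, and assertion (c) follow from the facts above and Taylor's formula for $H$. The last inequality in (b) is clear if $z_j\le2r$. If, say, $z_j=u_i>2r$, then $v_i\le2r$ by (3.5), and $\alpha_iu_i^2\le v_i^2/2\le2r^2$. $\square$

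**Lemma 3.2.** *Let $z\in\Omega\setminus\mathcal Z$, $r:=\|T(z)\|$, $\lambda>0$, and $z^+:=z^+(z,\lambda)$.*

(a) *If $\Lambda\ge\max\{1,\|G(z)\|^2+\lambda\}$, then $\psi_\lambda(z^+,z)\le r^2-\chi(z)^2/\Lambda$.*

(b) *If $H'$ is $L$-Lipschitz on $[z,z^+]$ and $\lambda\ge2Lr$, then $\|T(z^+)\|^2\le\psi_\lambda(z^+,z)$.*

*Proof.* (a) Let $d:=P_\Omega(z-\nabla\Psi(z)/\Lambda)-z$. Then $\nabla\Psi(z)^\top d\le-\Lambda\|d\|^2$, and a componentwise comparison gives $\Lambda\|d\|\ge\chi(z)$. Hence,

$$\psi_\lambda(z+d,z)\le r^2+2\nabla\Psi(z)^\top d+\Lambda\|d\|^2\le r^2-\chi(z)^2/\Lambda .$$

(b) Let $s:=\|z^+-z\|$. By (3.2), we have $\|\ell(z^+,z)\|\le r$ and $L^2s^2/4\le Lr/8$. Squaring the inequality in Lemma 3.1(c) yields $\|T(z^+)\|^2\le\|\ell(z^+,z)\|^2+\frac98Lrs^2$. $\square$

## 4. Analysis of linearly convergent sequences

This section uses neither Assumption 1 nor an error bound. We consider a sequence $z^{k+1}=z^+(z^k,\lambda_k)$ that is infinite or ends at its first point in $\mathcal Z$. For $z^k\notin\mathcal Z$, put

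$$r_k:=\|T(z^k)\|,\quad\mu_k:=\frac{\lambda_k}{r_k},\quad t_k:=\frac{r_k}{\sqrt{\lambda_k}},\quad s_k:=\|z^{k+1}-z^k\|,\quad\ell_k:=\ell(z^{k+1},z^k).$$

**Assumption 2.** There are $q\in(0,1)$ and $L>0$ such that the iterates lie in a closed convex set on which $H'$ is $L$-Lipschitz and, with $K:=(1-q^{1/4})^{-1}$,

$$r_{k+1}\le qr_k,\qquad LK^2\le\mu_k\le\mu_{k+1}\quad\text{for all }k.$$

Under this assumption, $s_k\le t_k=\sqrt{r_k/\mu_k}$ and $t_{k+1}\le\sqrt q\,t_k$. The sequence therefore converges to, or ends at, some $\hat z\in\mathcal Z$. With $e_k:=\|z^k-\hat z\|$, we have

$$e_k\le Kt_k,\qquad LK^2t_k^2\le r_k,\qquad Le_k/\sqrt{\lambda_k}\le1/K. \tag{4.1}$$

Let $\mathcal E$ be the set from Theorem 2.1 for $\hat z$ and $A:=H'(\hat z)$, and let $C_0:=2\sqrt{m+2p}+16\sqrt p$. Our first lemma replaces the reference solution constructed in [12, Lemma 4.1]. The point it provides need not be a solution.

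**Lemma 4.1.** *Let Assumption 2 hold, and let $\theta\in(0,1]$ and $\rho>0$. If $\mathcal E$ meets neither $[\theta r_k,8r_k/\theta]$ nor $[\theta r_k/e_k,2r_k/(\theta\rho)]$, then there is $y\in\Omega$ with $\|y-z^k\|\le\sqrt N\rho$ and*

$$\|\ell(y,z^k)\|\le\tfrac L2e_k^2+Le_k\|y-z^k\|+C_0\theta r_k. \tag{4.2}$$

*Proof.* By Taylor's formula and (4.1),

$$\|H(z^k)-A(z^k-\hat z)\|\le\tfrac L2e_k^2\le r_k.$$

Thus Theorem 2.1 applies with $r:=2r_k$ and provides a point $y$. The first block of $\ell(y,z^k)$ equals

$$\big(H(z^k)-A(z^k-\hat z)\big)+\big(H'(z^k)-A\big)(y-z^k)+A(y-\hat z),$$

and the last term has norm at most $2\sqrt{m+2p}\,\theta r_k$. For the remaining components, we use Lemma 3.1(a) and (b). If $z_j^k\le2r_k/\theta$, then $w_jy_j\le4\theta r_k$. Otherwise, $w_jy_j\le16r_k^2/z^k_j\le8\theta r_k$. This proves (4.2). $\square$

The bound (4.2) contains $e_k$, which depends on all later steps. The next lemma removes this dependence.

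**Lemma 4.2.** *Let Assumption 2 hold, and let $C_1\ge C_0$. For all $k\ge k_0$, let $\theta_k>0$ satisfy $\theta_{k+1}t_{k+1}\le q^{1/4}\theta_kt_k$. Suppose that, for each such $k$, some $y\in\Omega$ satisfies (4.2) with $\theta=\theta_k$, and $\|y-z^k\|\le C_1\theta_kt_k$. Then*

$$e_k\le6KC_1\theta_kt_k\quad\text{and}\quad r_{k+1}\le9C_1\theta_kr_k\quad\text{for }k\ge k_0.$$

*Proof.* By (4.1), we have $Le_kt_k\le r_k$. Since $z^{k+1}$ minimizes $\psi_{\lambda_k}(\cdot,z^k)$ and $\sqrt{\lambda_k}\,t_k=r_k$,

$$\max\{\|\ell_k\|,\sqrt{\lambda_k}\,s_k\}\le\|\ell(y,z^k)\|+\sqrt{\lambda_k}\|y-z^k\|\le\tfrac L2e_k^2+3C_1\theta_kr_k. \tag{4.3}$$

Hence, $s_k\le e_k/(2K)+3C_1\theta_kt_k$. Put $\nu:=1-1/(2K)$, so that $\nu-q^{1/4}=1/(2K)$. From $e_k\le s_k+e_{k+1}$, we obtain

$$\nu e_k\le e_{k+1}+3C_1\theta_kt_k .$$

We iterate this inequality. The remainder $\nu^{-i}e_{k+i}\le K\nu^{-i}q^{i/2}t_k$ tends to zero, and it vanishes at the last iterate of a finite sequence. Therefore,

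$$e_k\le3C_1\theta_kt_k\sum_{i\ge0}\nu^{-i-1}q^{i/4}=6KC_1\theta_kt_k .$$

Together with (4.1), this gives $Le_k^2\le6C_1\theta_kr_k$. Now (4.3) yields $\|\ell_k\|\le6C_1\theta_kr_k$ and $s_k\le6C_1\theta_kt_k$. Since also $s_k\le t_k$, we have $\frac L2s_k^2\le3C_1\theta_kr_k$. Lemma 3.1(c) completes the proof. $\square$

In the following theorem, the constant does not depend on the limit $\hat z$. Counting iterations near boundedly many critical scales is reminiscent of the analysis of interior point methods in [21].

**Theorem 4.3.** *Let Assumption 2 hold with $\lambda_k=\mu r_k^\gamma$, where $\mu>0$ and $\gamma\in(0,1]$. There is $C>0$, depending only on $n,m,p,q,\gamma$, such that for each $\tau\in(0,1/16]$ at most $C\ln\ln(1/\tau)$ iterates satisfy $r_k>\tau r_0$.*

*Proof.* Define

$$\mathcal D:=\{\ln r_0\}\cup\{\ln\beta\mid\beta\in\mathcal E\}\cup\Big\{\frac2\gamma\ln\frac{\beta}{\sqrt\mu}\ \Big|\ \beta\in\mathcal E\Big\},$$

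$$D_k:=\operatorname{dist}[\ln r_k,\mathcal D],\qquad\theta_k:=3K\exp(-\gamma D_k/4).$$

For each $\beta\in\mathcal E$, both $|\ln(\beta/r_k)|$ and $|\ln(\beta/\sqrt{\lambda_k})|$ are at least $\gamma D_k/2=\ln(9K^2/\theta_k^2)$.

Suppose that $\theta_k\le1$. Then $\mathcal E$ avoids $[\theta_kr_k,8r_k/\theta_k]$ and $[\theta_k\sqrt{\lambda_k}/K,2\sqrt{\lambda_k}/\theta_k^2]$. By (4.1), Lemma 4.1 applies with $\theta=\theta_k$ and $\rho=\theta_kt_k$. If instead $\theta_k>1$, then $y=z^k$ satisfies (4.2) with $\theta=\theta_k$. In both cases, we have a point $y$ as required in Lemma 4.2, with $C_1:=\max\{C_0,\sqrt N\}$.

Furthermore, $D_{k+1}\ge D_k-\ln(r_k/r_{k+1})$ and $t_k=r_k^{1-\gamma/2}/\sqrt\mu$. This gives

$$\frac{\theta_{k+1}t_{k+1}}{\theta_kt_k}\le\Big(\frac{r_{k+1}}{r_k}\Big)^{1-3\gamma/4}\le q^{1/4}.$$

Lemma 4.2 and Assumption 2 now imply

$$\ln\frac{r_k}{r_{k+1}}\ge\max\Big\{\ln\frac1q,\ \frac{\gamma D_k}{4}-\ln(27KC_1)\Big\}\ge c(1+D_k), \tag{4.4}$$

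where $c>0$ depends only on $q$, $\gamma$, and $C_1$.

To each $k$ with $r_k>\tau r_0$, assign a point $d\in\mathcal D$ nearest to $\ln r_k$, and the integer $i\ge0$ with $2^i\le1+D_k<2^{i+1}$. Since $\ln r_0\in\mathcal D$, we have $D_k\le\ln(1/\tau)$. So there are at most $(2M+1)(1+\log_2(1+\ln(1/\tau)))$ pairs $(d,i)$. The numbers $\ln r_k$ belonging to one pair lie in an interval of length $2^{i+2}$. By (4.4), they are at least $c2^i$ apart. Hence, each pair occurs at most $1+4/c$ times. $\square$

We next determine the asymptotic rate.

**Theorem 4.4.** *Let Assumption 2 hold for an infinite sequence with $\lambda_k\to0$. Then*

$$e_k=O(r_k)\qquad\text{and}\qquad e_{k+1}=O(\lambda_ke_k).$$

*Proof.* Constants may depend on the sequence, and $k$ is always sufficiently large. The local Lipschitz continuity of $T$ gives $r_k=O(e_k)$. Let $\beta_0>0$ be a lower bound for $\mathcal E$, and put $C_2:=4\sqrt N/\beta_0$. Lemma 4.1 with $\rho=4r_k/(\theta\beta_0)$ shows:

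$(*)$ If $\theta\in(0,1]$ and $8r_k/\theta<\beta_0$, then some $y\in\Omega$ with $\|y-z^k\|\le C_2r_k/\theta$ satisfies (4.2).

*Step 1: a first bound on $e_k$.* For $\theta_k:=\lambda_k^{1/4}$, we have $r_k/\theta_k=\theta_kt_k=r_k^{3/4}\mu_k^{-1/4}$. This quantity decreases at least by the factor $q^{3/4}$ in each step. Thus $(*)$ and Lemma 4.2 yield

$$e_k=O\big(r_k^{3/4}\mu_k^{-1/4}\big)=o\big(\sqrt{\lambda_k}\big). \tag{4.5}$$

*Step 2: an upper bound on the new residual.* Let $\hat\ell_k:=\ell(\hat z,z^k)$. If $\hat z_j>0$ for some $j\in\mathcal C$, then $w_j=O(r_k^2)$ by Lemma 3.1(b). With Lemma 3.1(a) and Taylor's formula, this gives $\|\hat\ell_k\|=O(e_k^2)$. Taking $y=\hat z$ in (3.1), we obtain

$$\|\ell_k\|^2+\lambda_ke_{k+1}^2\le\|\ell_k\|\,\|\hat\ell_k\|+\lambda_ke_ke_{k+1}.$$

It follows that

$$\|\ell_k\|\le\|\hat\ell_k\|+\sqrt{\lambda_ke_ke_{k+1}},\qquad e_{k+1}\le e_k+\frac{\|\hat\ell_k\|}{2\sqrt{\lambda_k}}=O(e_k).$$

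In particular, $s_k=O(e_k)$. By Lemma 3.1(c) and (4.5),

$$\|\ell_k\|+r_{k+1}=O\big(e_k^2+\sqrt{\lambda_ke_ke_{k+1}}\big)=O\big(\sqrt{\lambda_k}\,e_k\big). \tag{4.6}$$

Applying (4.5) at $k+1$ and using $\mu_{k+1}\ge\mu_k=\lambda_k/r_k$, we get

$$e_{k+1}=O\big(\lambda_k^{1/8}e_k^{3/4}r_k^{1/4}\big)=o(e_k). \tag{4.7}$$

*Step 3: a large ratio $\kappa_k:=e_k/r_k$ reproduces itself.* Suppose that $\kappa_k\ge4C_2$, and apply $(*)$ with $\theta=4C_2/\kappa_k$. For the resulting point $y$, put $h:=y-\hat z$. Then

$$\|h-(z^k-\hat z)\|\le e_k/4,\qquad\|G(z^k)h\|=\|\ell(y,z^k)-\hat\ell_k\|=O(e_k^2+r_k^2/e_k).$$

The point $z^{k+1}+h$ belongs to $\Omega$. Indeed, it is close to $\hat z$, and $h_j=y_j\ge0$ for all $j\in\mathcal C$ with $\hat z_j=0$. Moreover, by (4.7),

$$(z^{k+1}-z^k)^\top h\le\tfrac54e_ke_{k+1}-\tfrac34e_k^2\le-\tfrac12e_k^2 .$$

Inserting $z^{k+1}+h$ into (3.1) therefore gives

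$$\tfrac12\lambda_ke_k^2\le\|\ell_k\|\cdot O(e_k^2+r_k^2/e_k).$$

By (4.5) and (4.6), we have $\|\ell_k\|=o(\lambda_k)$. So the term with $e_k^2$ on the right can be absorbed on the left, and $\|\ell_k\|\ge c_1\lambda_ke_k\kappa_k^2$ for some $c_1>0$.

We compare this with (4.6), noting that $e_k^2=\lambda_ke_k\kappa_k/\mu_k$. If $\kappa_k$ exceeds a sufficiently large constant, then, for some $c_2>0$,

$$\sqrt{\lambda_ke_ke_{k+1}}\ge c_2\lambda_ke_k\kappa_k^2\ge e_k^2 .$$

Consequently,

$$e_{k+1}\ge c_2^2\lambda_ke_k\kappa_k^4=c_2^2\mu_ke_k^2\kappa_k^3,\qquad r_{k+1}=O\big(\sqrt{\lambda_ke_ke_{k+1}}\big).$$

The second relation bounds $\kappa_{k+1}$ from below by a positive multiple of $\sqrt{e_{k+1}/(\lambda_ke_k)}\ge c_2\kappa_k^2$. Hence, there are $c\in(0,1]$, $\bar\kappa\ge2/c$, and $k_1$ such that

$$k\ge k_1,\ \ \kappa_k\ge\bar\kappa\quad\Longrightarrow\quad\kappa_{k+1}\ge c\kappa_k^2\ \text{ and }\ e_{k+1}\ge c\kappa_ke_k^2. \tag{4.8}$$

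*Step 4: conclusion.* Suppose that $\kappa_k\ge\bar\kappa$ for some $k\ge k_1$. By induction, (4.8) gives $\kappa_{k+i}\ge\bar\kappa$ and $c\kappa_{k+i}\ge2^{2^i}$ for all $i\ge0$. Therefore,

$$2^{-i-1}\log_2e_{k+i+1}\ge2^{-i}\log_2e_{k+i}+\tfrac12 .$$

This contradicts $e_k\to0$. Thus $e_k<\bar\kappa r_k$ for all $k\ge k_1$. Now (4.6) yields $e_{k+1}=O(e_k^2+\sqrt{\lambda_ke_ke_{k+1}})$, and hence $e_{k+1}=O(e_k^2+\lambda_ke_k)$. Since $e_k=O(r_k)=O(\lambda_k)$, the proof is complete. $\square$

## 5. Convergence of the Levenberg–Marquardt method

We can now prove the main result.

**Theorem 5.1.** *Let Assumption 1 hold. Then there are $q\in(0,1)$ and $\bar\mu>0$ with the following property. Let either $\gamma\in(0,1)$ and $\mu>0$, or $\gamma=1$ and $\mu\ge\bar\mu$. Then there are $\varepsilon,C>0$ such that, for every $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$, method (3.3) stops at or converges to some $\hat z\in\mathcal Z$, and:*

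(a) *$\|T(z^{k+1})\|\le q\|T(z^k)\|$ for all $k$.*

(b) *For each $\tau\in(0,1/16]$, the inequality $\|T(z^k)\|\le\tau\|T(z^0)\|$ holds after at most $C\ln\ln(1/\tau)$ iterations.*

(c) *If the sequence is infinite, then, with constants that may depend on the sequence,*

$$\|z^{k+1}-\hat z\|=O(\|z^k-\hat z\|^{1+\gamma}),\qquad\|z^{k+1}-z^k\|=O(\operatorname{dist}[z^k,\mathcal Z]).$$

*In particular, the convergence is Q-quadratic for $\gamma=1$.*

*Proof.* We may assume $\delta\le1$. Let $L>0$ be a Lipschitz constant of $H'$ on $\mathcal B(z^*,2)$, and let $\Lambda$ be an upper bound for $1+\|G\|^2$ on $\mathcal B(z^*,1)$. Choose $q\in(0,1)$ with $q^2\ge1-\omega^2/\Lambda$. Put $K:=(1-q^{1/4})^{-1}$ and $\bar\mu:=\max\{2L,LK^2\}$.

Choose $\varepsilon$ so small that every starting point outside $\mathcal Z$ satisfies

$$\lambda_0\le1,\qquad\mu_0=\mu r_0^{\gamma-1}\ge\bar\mu,\qquad\varepsilon+Kt_0\le\delta .$$

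Suppose that $z^k\in\mathcal B(z^*,\delta)$ and $r_k\le r_0$. Then $\lambda_k\le1$, $\mu_k\ge\bar\mu$, and $s_k\le t_k\le1$. Lemma 3.2 and Assumption 1 give $r_{k+1}\le qr_k$, and hence $t_{k+1}\le\sqrt q\,t_k$. By induction, all iterates stay within distance $\varepsilon+Kt_0\le\delta$ of $z^*$.

This proves (a) and Assumption 2. Theorem 4.3 gives (b). Theorem 4.4 gives (c), because $\lambda_k=\mu r_k^\gamma$ and $r_k=O(\operatorname{dist}[z^k,\mathcal Z])=O(e_k)$. $\square$

For analytic data, Assumption 1 cannot be weakened.

**Theorem 5.2.** *Let $F,a,b$ be real analytic near $x^*$, and consider method (3.3) with $\mu=1$. The following statements are equivalent.*

(i) *Assumption 1 holds.*

(ii) *For each $\gamma\in(0,1)$, there is $q<1$ such that $\|T(z^+(z,\|T(z)\|^\gamma))\|\le q\|T(z)\|$ for all $z\in\Omega\setminus\mathcal Z$ near $z^*$.*

(iii) *For each $\gamma\in(0,1)$, there are $q<1$ and $\varepsilon,C>0$ for which the conclusions of Theorem 5.1 hold.*

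*Proof.* Theorem 5.1 shows that (i) implies (iii), and (iii) clearly implies (ii). Let (ii) hold and fix $\gamma$. For $z\in\Omega\setminus\mathcal Z$ near $z^*$, write $r:=\|T(z)\|$, $\lambda:=r^\gamma$, and $s:=\|z^+-z\|$. Since $T$ is locally Lipschitz and $s\le r^{1-\gamma/2}$, statement (ii) gives $r=O(s)$. From (3.2) and (3.4),

$$\tfrac12\lambda s^2\le-\nabla\Psi(z)^\top(z^+-z)\le\chi(z)\big(\|G(z)\|r+s\big)=O(\chi(z)s).$$

Hence, for each $\gamma\in(0,1)$, there is $c_\gamma>0$ with

$$\chi(z)\ge c_\gamma\|T(z)\|^{1+\gamma}\quad\text{for all }z\in\Omega\text{ near }z^*. \tag{5.1}$$

Suppose that (i) fails. Then $(z^*,0)$ lies in the closure of

$$\{(z,\sigma)\mid z\in\Omega,\ T(z)\ne0,\ \sigma>0,\ \chi(z)\le\sigma\|T(z)\|\}.$$

Near $(z^*,0)$, this set is semianalytic, because $\chi$ and $\|T\|$ are semialgebraic functions of $(z,H(z),H'(z))$. By the curve selection lemma [17], there is an analytic curve $(z(\tau),\sigma(\tau))$ that equals $(z^*,0)$ at $\tau=0$ and lies in the set for small $\tau>0$.

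We have $\sigma(\tau)=O(\tau)$. By (3.5), $\|T\|$ is comparable to $\|H\|+\sum_i\min\{u_i,v_i\}$ on $\Omega$. Analyticity thus gives $\|T(z(\tau))\|\ge c\tau^l$ for some $c>0$, some integer $l\ge1$, and all small $\tau>0$. Therefore, $\chi=O(\|T\|^{1+1/l})$ along the curve. This contradicts (5.1) for $\gamma<1/l$. $\square$

The threshold $\bar\mu$ need not be known. In the following algorithm, (S1) is the majorization test of [18]. Step (S2) increases $\mu$ until quadratic convergence is observed.

**Algorithm 1.** Choose $z^0\in\Omega$ and an initial value $\mu=\mu_{\rm in}>0$. For $k=0,1,\dots$, stop if $r_k=0$, and otherwise proceed as follows.

(S1) Double $\mu$, if necessary repeatedly, until $z^+:=z^+(z^k,\mu r_k)$ satisfies $\|T(z^+)\|^2\le\psi_{\mu r_k}(z^+,z^k)$. Set $\mu_k:=\mu$ and $z^{k+1}:=z^+$.

(S2) If $r_{k+1}>\mu_k^2r_k^2$ or $s_k>\mu_kr_k$, double $\mu$.

Step (S1) is finite by (3.2) and Lemma 3.2(b).

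**Theorem 5.3.** *Let Algorithm 1 generate a bounded infinite sequence. Then $\chi$ vanishes at every accumulation point. If an accumulation point $z^*$ is a solution at which Assumption 1 holds, then the whole sequence converges to $z^*$ Q-quadratically.*

*Proof.* By (3.2), $r_k$ is nonincreasing and all trial steps have length at most $\sqrt{r_0/\mu_{\rm in}}$. So all trial points lie in a compact convex set, on which $H'$ is $L$-Lipschitz for some $L>0$.

Step (S1) doubles $\mu$ only if $\mu<2L$. Step (S2) doubles it only if $\mu_k^2r_k<1$ or $\mu_k^3r_k<1$. Thus,

$$\mu_k\le\max\{\mu_{\rm in},\,4L,\,2,\,2r_k^{-1/2}\}.$$

Hence, $\lambda_k=\mu_kr_k$ is bounded, and it tends to zero if $r_k$ does. Lemma 3.2(a) gives $r_{k+1}^2\le r_k^2-\chi(z^k)^2/\Lambda$ with a fixed $\Lambda$. This proves the first assertion.

Now let $z^*$ be as stated. Then $r_k\to0$, and there is $q\in(0,1)$ with $r_{k+1}\le qr_k$ whenever $z^k\in\mathcal B(z^*,\delta)$. Choose $k$ with $\|z^k-z^*\|+Kt_k\le\delta$. As in the proof of Theorem 5.1, all later iterates remain in this ball and converge, necessarily to $z^*$.

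If $\mu_k\to\infty$, then Theorem 4.4 applies to a tail of the sequence. It gives $s_k=O(r_k)$ and $r_{k+1}=O(\mu_kr_k^2)$. Then neither step doubles $\mu$ for large $k$, a contradiction. So $\mu_k$ is eventually constant, and (S2) shows that $s_k=O(r_k)$ and $r_{k+1}=O(r_k^2)$. Summing the steps gives $e_k=O(r_k)$, and therefore $e_{k+1}=O(e_k^2)$. $\square$

## 6. Sufficient conditions for the Polyak–Łojasiewicz Condition

Assumption 1 implies (1.2). Indeed, by Lemma 3.2, LM steps with $\lambda=1$ contract the residual near $z^*$, and by (3.2) each step is no longer than the current residual. The converse holds under the following condition, which involves only the Jacobians at $x^*$.

**Assumption 3.** Let $(\xi,\eta,\zeta)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^p$ satisfy

$$F'(x^*)^\top\xi+a'(x^*)^\top\eta+b'(x^*)^\top\zeta=0$$

and, for all $i$, $\ \eta_ia_i(x^*)=0$, $\ \zeta_ib_i(x^*)=0$, and $\eta_i\zeta_i\ge0$. Then there is no index $i$ with $\eta_i>0$ and $\zeta_i>0$.

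The sign argument in part (b) below adapts the classical analysis of stationary points of FB merit functions [9].

**Theorem 6.1.** *Assumption 1 holds at $z^*$ in each of the following cases.*

(a) *The Index Error Bound Condition holds at $z^*$.*

(b) *Condition (1.2) and Assumption 3 hold.*

*Proof.* (a) By [12, Proposition 3.1], condition (1.2) holds. By [12, Lemma 4.1], there are $C_P,\rho_P>0$ with the following property. For $z\in\Omega$ near $z^*$ and $\operatorname{dist}[z,\mathcal Z]\le\rho\le\rho_P$, some $z^\diamond\in\mathcal Z$ satisfies $\|z^\diamond-z\|\le C_P\rho$, and $z^\diamond_j=0$ for all $j\in\mathcal C$ with $z_j\le\rho$.

Take $\rho=Rr$, where $r=\|T(z)\|>0$ and $R\ge1/\omega_E$ is a constant. If $z_j>\rho$, Lemma 3.1(b) gives

$$w_jz_j^\diamond\le(1+C_P)w_jz_j\le8(1+C_P)r/R.$$

The first block of $\ell(z^\diamond,z)$ is $O(R^2r^2)$. Fixing $R$ large enough, we obtain $\|\ell(z^\diamond,z)\|\le r/2$ near $z^*$. Thus,

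$$\nabla\Psi(z)^\top(z^\diamond-z)=T(z)^\top\ell(z^\diamond,z)-r^2\le-r^2/2,$$

and (3.4) yields Assumption 1.

(b) Suppose that there are points $z^k\in\Omega\setminus\mathcal Z$ with $z^k\to z^*$ and $\chi(z^k)=o(r_k)$, where $r_k=\|T(z^k)\|$. Passing to a subsequence, we may assume that

$$T(z^k)/r_k\to(\xi,\eta,\zeta,\sigma),\qquad(\alpha_i^k,\beta_i^k)\to(\bar\alpha_i,\bar\beta_i).$$

Here $\sigma\ge0$. The components of $z-P_\Omega(z-\nabla\Psi)$ are $\nabla_x\Psi$, $\min\{u_i,\nabla_{u_i}\Psi\}$, and $\min\{v_i,\nabla_{v_i}\Psi\}$. At $z^k$, they are all $o(r_k)$. This gives the linear equation in Assumption 3 and

$$\eta_i\le\bar\alpha_i\sigma_i,\qquad\zeta_i\le\bar\beta_i\sigma_i. \tag{6.1}$$

The first relation is an equality if $\liminf u_i^k/r_k>0$, and the second one is an equality if $\liminf v_i^k/r_k>0$.

If $\sigma_i=0$, then $\eta_i,\zeta_i\le0$. If $\sigma_i>0$, both relations in (6.1) are equalities by (3.5). Hence, $\eta_i\zeta_i\ge0$ for all $i$. If $a_i(x^*)>0$, then $\bar\alpha_i=0$ by Lemma 3.1(b), and the first relation is an equality, so $\eta_i=0$. Likewise, $\zeta_i=0$ if $b_i(x^*)>0$. Assumption 3 now yields

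$$\bar\alpha_i\bar\beta_i\sigma_i=0\quad\text{for all }i.$$

Let $\bar z^k$ be a solution nearest to $z^k$. By (1.2), we have $\|\bar z^k-z^k\|=O(r_k)$. We claim that

$$T(z^k)^\top\ell(\bar z^k,z^k)=o(r_k^2).$$

The first block of $\ell(\bar z^k,z^k)$ is $O(r_k^2)$, and the remaining components are $O(r_k)$. So only indices with $\sigma_i>0$ need attention. By symmetry, let $\bar\alpha_i=0$. Then $v_i^k/u_i^k\to0$. Since $\liminf v_i^k/r_k>0$, it follows that $u_i^k/r_k\to\infty$. For large $k$, we thus have $0<\bar u_i^k\le2u_i^k$ and $\bar v_i^k=0$. The corresponding component of $\ell(\bar z^k,z^k)$ is

$$\alpha_i^k\bar u_i^k\le16r_k^2/u_i^k=o(r_k).$$

This proves the claim. Consequently, $-\nabla\Psi(z^k)^\top(\bar z^k-z^k)=r_k^2+o(r_k^2)$. By (3.4), however, the left-hand side is at most $o(r_k^2)$, a contradiction. $\square$

Recall from [5] that a matrix $Q$ is *row sufficient* if $\zeta_i(Q^\top\zeta)_i\le0$ for all $i$ implies that all these products vanish. Positive semidefinite matrices, symmetric or not, have this property.

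**Corollary 6.2.** *For the following systems, Assumption 1 is equivalent to (1.2). Hence, Theorem 5.1 holds for them under the Constrained Error Bound Condition alone.*

(a) *The problem $x\ge0$, $f(x)\ge0$, $x^\top f(x)=0$, if $f'(x^*)$ is row sufficient. This includes all monotone $f$.*

(b) *The KKT system*

$$f(x)+c'(x)^\top\pi+g'(x)^\top y=0,\quad c(x)=0,\quad y\ge0,\quad g(x)\le0,\quad y^\top g(x)=0,$$

*if the Jacobian $Q$ of the first equation with respect to $x$, taken at the solution, is positive semidefinite on*

$$\{d\mid c'(x^*)d=0,\ \ g_i'(x^*)d=0\text{ whenever }y_i^*>0\}.$$

*This includes convex programs, and monotone variational inequalities with affine $c$ and convex $g_i$.*

*In both cases, the data are assumed to have the smoothness required for (1.3).*

*Proof.* We verify Assumption 3. In (a), we have $\eta=-f'(x^*)^\top\zeta$, so row sufficiency gives $\eta_i\zeta_i=0$ for all $i$. In (b), take $a=y$, $b=-g$, and $\xi=(\xi_1,\xi_2)$. The linear equation in Assumption 3 reads

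$$Q^\top\xi_1+c'(x^*)^\top\xi_2-g'(x^*)^\top\zeta=0,\qquad c'(x^*)\xi_1=0,\qquad g'(x^*)\xi_1+\eta=0 .$$

Thus $\xi_1$ lies in the stated subspace, and $0\le\xi_1^\top Q\xi_1=-\eta^\top\zeta$. Again, all products $\eta_i\zeta_i$ vanish. $\square$

The following examples compare Assumption 1 with the error bounds for active pieces. In each of them, $z^*=0$, $z\in\Omega$ is near $z^*$, and $r=\|T(z)\|$.

**Example 6.3.** Consider the KKT system for minimizing the zero function subject to $x_1^2-x_2\le0$ and $-x_2\le0$. Slater's condition holds. The equation $y_1+y_2=0$ shows that the multipliers and their slacks $u$ are $O(r)$. Increasing $x_2$ by $O(r)$ makes $x$ feasible. So (1.2) holds, and Corollary 6.2 applies.

The active piece $u_1=0$, $v_2=0$ has only the solution $z^*$. At $x=(\tau,0)$, with all other variables zero, its residual is $\tau^2$ while the distance to $z^*$ is $|\tau|$. Hence, the error bound for this piece fails, and so does the Index Error Bound Condition.

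For the other two examples, let $h(\tau):=\tau^6(2+\sin(1/\tau))$ and $h(0):=0$. This $C^2$ function is positive for $\tau\ne0$ and has nonzero critical points arbitrarily close to $0$. We abbreviate $h=h(x_3)$.

**Example 6.4.** Let $F$ be absent, $a(x)=(x_1,x_2)$, and $b(x)=(x_1+x_2-h,\ x_1+x_2-2h)$. Note that $v_1=v_2+h+O(r)$.

If $u_1\le v_1$, then $x_1=O(r)$ and $v_2\le u_2+O(r)$, so $v_2=O(r)$ and $x_2=2h+O(r)$. If $v_1<u_1$, then $h$, $x_1$, and $x_2$ are all $O(r)$. In both cases, $x$ is within $O(r)$ of the solution $(0,2h,x_3)$, which proves (1.2). Assumption 3 holds because its linear equation gives $\eta^\top\zeta=-(\zeta_1+\zeta_2)^2$. Thus Theorem 5.1 applies.

In contrast, the constrained LM method based on the min-function can stall arbitrarily close to $z^*$. Let $x_3\ne0$ be a critical point of $h$, and put $x_1=x_2=u_1=u_2=5h/6$ and $v=(h/3,0)$. The residual of the min-reformulation is

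$$(a-u,\ b-v,\ v)=(0,0,h/3,-h/3,h/3,0).$$

The gradient of its squared norm vanishes, except for a positive entry belonging to $v_2=0$. So this nonsolution is a fixed point for every regularization parameter.

**Example 6.5.** Let $F(x)=x_1+x_2-h$, $a(x)=x_1$, and $b(x)=x_2$. Both active pieces satisfy their error bounds, and (1.2) holds. Fix a critical point $x_3\ne0$ of $h$ and restrict $\Psi$ to $x_1=x_2$ and $u=v\ge0$. This gives a convex quadratic function, minimized at $u=h/(2+\frac32(2-\sqrt2)^2)>0$. By symmetry, $\nabla\Psi$ vanishes at this minimizer, which is not a solution. Such points accumulate at $z^*$, so Assumption 1 fails. In particular, Assumption 3 cannot be omitted from Theorem 6.1(b).

## 7. Final remarks

For the FB reformulation, the PL inequality for the merit function already yields fast local convergence of the constrained LM method, and for analytic data it is necessary in the sense of Theorem 5.2. Examples 6.4 and 6.5 show that this inequality and the error bounds for active pieces do not imply one another. The FB function can therefore succeed locally where the min-function fails, and conversely.

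Section 4 uses $\varphi$ only through Lemma 3.1 and its Lipschitz continuity. Theorems 4.3 and 4.4 thus hold as well for the min-function, with the gradient of an active piece in place of $(\alpha_i,\beta_i)$.

Some restrictions remain. Our rates concern $\gamma\le1$, whereas the order $4/3$ in [12] is obtained for $\gamma=4/3$. The Q-order in Theorem 5.1(c) is asymptotic. Only assertions (a) and (b) of that theorem are uniform in the starting point, and our bound for the constant in (b) grows exponentially with the dimensions. Finally, the proofs rely on the regularization term of the LM subproblem, so they do not cover the LP-Newton method.
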